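# Scenario min-max optimization and the Dirichlet bound on the expected cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision is selected from a compact convex subset of $\mathbb R^d$ by minimizing the largest of $N\ge d+2$ independently sampled convex costs with values in $[0,1]$. Carè, Garatti, and Campi proved that, in nondegenerate problems, the risks of the empirical costs from rank $d+1$ on have an ordered Dirichlet law. This suggests bounding the *expected* out-of-sample cost by the upper $\alpha$-quantile of a Dirichlet average of the empirical costs. Without optimization this is Gaffke's bound, which fails with probability at most $\alpha$ by a theorem of Vlassis and Thomas. We show that one optimization variable suffices to destroy this property and, building on their theorem, we determine what replaces it. The supremum of the failure probability over all dimensions, sample sizes, and problems is exactly
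$$\Psi(\alpha)=\Pr\{Z-sE\ge q_\alpha(s)\text{ for some }s\ge0\},$$
where $Z$ is standard normal, $E$ is an independent unit exponential, and $q_\alpha(s)$ is the upper $\alpha$-quantile of $Z-sE$. Moreover, $\Psi(\alpha)\sim e^{-1}\alpha\ln(1/\alpha)$ as $\alpha\to0$. The result is a distribution-free certificate for the expected cost that adapts to the variance and needs no validation sample.

**Key words.** scenario approach, expected cost, Gaffke's bound, Dirichlet distribution, floating body

**AMS subject classifications.** 90C15, 90C25, 62G15, 52A40

## 1. Introduction

Let $\delta^{(1)},\dots,\delta^{(N)}$ be independent scenarios drawn from an unknown probability $\mathbb P$ on a set $\Delta$. Let $f(x,\delta)\in[0,1]$ be a cost that is convex in $x\in\mathcal X\subseteq\mathbb R^d$. We write $x^*$ for the solution of
$$\min_{x\in\mathcal X}\ \max_{i=1,\dots,N}f(x,\delta^{(i)}).\tag{1}$$
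A design obtained in this way, such as a controller or a portfolio, is often used many times. Its long-run performance is then the expected cost
$$J^*=\int_\Delta f(x^*,\delta)\,\mathbb P\{\mathrm d\delta\}.$$
We want to bound $J^*$ using only the scenarios that produced $x^*$.

The *empirical costs* $c_1^*\ge\dots\ge c_N^*$ are the sorted values $f(x^*,\delta^{(i)})$, and their *risks* are $R_k=\mathbb P\{\delta:f(x^*,\delta)>c_k^*\}$. Rounding every cost up to the nearest of the levels $1,c_{d+1}^*,\dots,c_N^*$ gives, with $R_{N+1}=1$,
$$J^*\le R_{d+1}+\sum_{k=d+1}^N(R_{k+1}-R_k)\,c_k^*.\tag{2}$$
The weights in (2) cannot be observed. However, Carè, Garatti, and Campi [8] proved that in nondegenerate problems they have the Dirichlet law with parameters $(d+1,1,\dots,1)$, whatever $\mathbb P$ is. It is natural to simulate them.

DEFINITION 1 (Dirichlet bound). *Let $(D_0,D_{d+1},\dots,D_N)$ be Dirichlet with parameters $(d+1,1,\dots,1)$ and independent of the scenarios, and put*
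$$T=D_0+\sum_{k=d+1}^ND_kc_k^*.$$
*The Dirichlet bound at nominal level $\alpha\in(0,1)$ is the upper $\alpha$-quantile*
$$U_\alpha=\min\{t:\Pr\{T>t\}\le\alpha\}.$$

Throughout, $\Pr$ refers to auxiliary random variables, with the scenarios held fixed. The bound *fails* when $J^*>U_\alpha$. The question of this paper is how often it can fail. The Dirichlet law does not answer this, because the true weights in (2) are not independent of the empirical costs.

When nothing is optimized ($d=0$), $U_\alpha$ is the bound of Gaffke [11], also studied by Learned-Miller and Thomas [13]. The conjecture that it fails with probability at most $\alpha$ was proved in 2026 by Vlassis and Thomas [15]. Since [8] shows that the law of order statistics survives optimization, one might expect Gaffke's bound to survive as well.

In scenario theory, the cost distribution has been certified through confidence bands. The probability box of [8] was followed by the post-design bounds of Carè, Campi, and Garatti [7] and by the simultaneous bands of Calafiore [5], which use an observed count in place of $d$. Integrating a band gives a bound on $J^*$, as in Anderson [1], but this pays for an adverse deviation at every cost level at once. Maurer and Pontil [14] give variance-sensitive bounds for sample compression, in which the variance is multiplied by a factor of order $d\ln(N/d)$. To our knowledge, the Dirichlet bound has not been studied at an optimized decision.

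We show that $U_\alpha$ does not have level $\alpha$, even for affine costs in one variable. The loss is nevertheless bounded independently of $d$ and $N$, and we find its exact worst-case value. This tells the user precisely which nominal levels deliver a prescribed confidence for all problems.

### 1.1. Structure of the paper

The theorems are stated in section 2. Section 3 explains how to use them and compares the certificate with integrated bands. Section 4 describes a small example of failure. All proofs are collected in section 5.

## 2. The failure probability of the Dirichlet bound: Theoretical results

By a *problem* we mean a quadruple $(\mathcal X,\Delta,\mathbb P,f)$ that satisfies the following assumption.

*Assumption 1.* The set $\mathcal X\subseteq\mathbb R^d$ is nonempty, compact, and convex. The cost $f:\mathcal X\times\Delta\to[0,1]$ is measurable in $\delta$, and convex and continuous in $x$. If (1) has several solutions, $x^*$ is the one of least norm.

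We take $d\ge1$ and $N\ge d+2$. As in [8], a problem is *nondegenerate* if the empirical costs from rank $d+1$ on are almost surely distinct. This property is not assumed. Let
$$P_{d,N}(\alpha)=\sup\ \mathbb P^N\{J^*>U_\alpha\},$$
where the supremum is over all problems in $d$ variables.

The answer involves a one-sided version of the wet part of convex geometry, which is the complement of the floating body [2].

DEFINITION 2 (wet part). *Let $A$ and $B$ be independent random variables with densities. Their wet part at level $\alpha$ is*
$$\mathcal W_\alpha(A,B)=\bigl\{(a,b):\ \Pr\{A-sB\ge a-sb\}\le\alpha\text{ for some }s\ge0\bigr\}.$$
*Its probability is denoted by $w_\alpha(A,B)=\Pr\{(A,B)\in\mathcal W_\alpha(A,B)\}$.*

The wet part is a union of half-planes, each of probability at most $\alpha$. A point stays in it when $a$ increases or $b$ decreases.

Two pairs of independent variables are needed. For $V\sim\mathrm{Beta}(N-d,d+1)$ and $B\sim\mathrm{Beta}(1,N-d-1)$, set
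$$\Psi_{d,N}(\alpha)=w_\alpha(1/V,B).$$
For $Z$ standard normal and $E$ exponential with mean one, set
$$\Psi(\alpha)=w_\alpha(Z,E)=\Pr\{Z-sE\ge q_\alpha(s)\text{ for some }s\ge0\},$$
where $q_\alpha(s)$ is the upper $\alpha$-quantile of $Z-sE$.

THEOREM 1. *For every problem in $d$ variables, every $N\ge d+2$, and every $\alpha\in(0,1)$,*
$$\mathbb P^N\{J^*>U_\alpha\}\le\Psi_{d,N}(\alpha)\le\Psi(\alpha).$$

*Proof.* See section 5.1. ∎

No smaller function of $\alpha$ alone can replace $\Psi$.

THEOREM 2. *For every $\alpha\in(0,1)$,*
$$\sup_{d,N}P_{d,N}(\alpha)=\lim_{d\to\infty}\liminf_{N\to\infty}P_{d,N}(\alpha)=\Psi(\alpha).$$
*This remains true if only nondegenerate problems are admitted. It also remains true if only problems with $\Delta$ finite, $\mathcal X$ a polytope, and piecewise affine costs are admitted.*

*Proof.* See section 5.2. ∎

High dimension is used to approach $\Psi(\alpha)$, but it is not needed to exceed $\alpha$. Nor can the nominal level be restored by a fixed increase of the Dirichlet parameter attached to the cost $1$. For an integer $h\ge1$, let $U_\alpha^{(h)}$ be the bound of Definition 1 with $d+1$ replaced everywhere by $h$. Let $\Gamma_h$ be a sum of $h$ independent unit exponentials, and let $\gamma_h$ be its upper $\alpha$-quantile.

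THEOREM 3. *Fix $h\ge1$, $\alpha\in(0,1)$, and $\eta>0$. For all large $N$ there is a problem with $\mathcal X=[0,1]$, three possible scenarios, and affine costs such that*
$$\mathbb P^N\{J^*>U_\alpha^{(h)}\}\ge\alpha+(1-\alpha)e^{-\gamma_h}-\eta.$$
*In particular, for every $d\ge1$, $P_{d,N}(\alpha)>\alpha$ when $N$ is large.*

*Proof.* See sections 4 and 5.3. ∎

The next theorem gives the size of the worst-case loss.

THEOREM 4. *For every $\alpha\in(0,1)$,*
$$\frac{\alpha}{e}\ln\frac e\alpha\ \le\ \Psi(\alpha)\ \le\ \alpha\ln\frac e\alpha,$$
*and $\Psi(\alpha)\sim e^{-1}\alpha\ln(1/\alpha)$ as $\alpha\to0$.*

*Proof.* See section 5.4. ∎

Theorems 1, 2, and 4 together give the calibration rule.

COROLLARY 1. *The inequality $J^*\le U_\alpha$ holds with probability at least $1-\beta$ for all $d$, all $N\ge d+2$, and all problems if and only if $\Psi(\alpha)\le\beta$. A sufficient condition is $\alpha\ln(e/\alpha)\le\beta$.*

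## 3. Use of the results and discussion

### 3.1. Connection with Gaffke's bound

The error in estimating $J^*$ has two sources. One is the probability $R_{d+1}$ left above $c^*_{d+1}$. The other is the sampling error of the costs below that level.

Without optimization, a single cost distribution, fixed in advance, governs both. With optimization, $x^*$ may carry information about $R_{d+1}$, and the cost distribution changes with $x^*$. The problem can thus adjust the relative scale of the two errors after the first has been realized. This scale is the parameter $s$ in Definition 2. Each fixed $s$ accounts for probability $\alpha$, and the freedom to choose it produces the union of half-planes.

### 3.2. Computing the certificate

One chooses $\beta$, selects $\alpha$ by Corollary 1, solves (1), and evaluates $U_\alpha$. For example, $\alpha=4.9\cdot10^{-9}$ guarantees $\beta=10^{-7}$. The uncorrected choice $\alpha=10^{-7}$ can fail more than six times as often as announced.

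The exact calibration does not depend on the problem. With $\bar\Phi(t)=\Pr\{Z>t\}$, it can be computed from
$$\Pr\{Z-sE\ge t\}=\bar\Phi(t)-e^{t/s+1/(2s^2)}\,\bar\Phi(t+1/s),\qquad s>0.$$
The quantile $U_\alpha$ can in turn be bounded in closed form.

PROPOSITION 1. *Let $m$ and $v$ be the mean and the variance of the list of $N+1$ numbers formed by $d+1$ ones and $c_{d+1}^*,\dots,c_N^*$. Then*
$$U_\alpha\le m+\sqrt{\frac{2v\ln(1/\alpha)}{N+1}}+\frac{\ln(1/\alpha)}{N+1}.$$

*Proof.* See section 5.5. ∎

The dimension enters only through the $d+1$ ones in the list.

### 3.3. Comparison with probability boxes

Let $k(c)$ be the number of empirical costs larger than $c$. For $j<N$ let $\epsilon_j$ be the upper $\beta$-quantile of $\mathrm{Beta}(j+1,N-j)$, and put $\epsilon_N=1$.

At confidence $1-\beta$, the box of [8] and the bands of [5] report at level $c$ a risk bound no smaller than $\epsilon_{k(c)}$. Indeed, they are valid in particular for a decision fixed in advance, and their corrections for optimization only increase the reported value. The bound on $J^*$ obtained by integrating any of them is therefore at least
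$$I_\beta=\int_0^1\epsilon_{k(c)}\,\mathrm dc.$$
Write $z_\alpha=\bar\Phi^{-1}(\alpha)$, and let $\bar c$ be the average of the $N$ empirical costs.

PROPOSITION 2. *Fix $d$, $\alpha$, and $\beta<1/2$. Consider a sequence of samples, with $N\to\infty$, along which the empirical distribution of the costs converges weakly to a distribution $F$ with variance $\sigma^2>0$. Then*
$$\lim\sqrt N\,(U_\alpha-\bar c)=z_\alpha\sigma,\qquad
\liminf\sqrt N\,(I_\beta-\bar c)\ge z_\beta\int_0^1\sqrt{F(c)(1-F(c))}\,\mathrm dc.$$
*The integral is strictly larger than $\sigma$ unless $F$ is supported on two points.*

*Proof.* See section 5.5. ∎

If $\alpha\ln(e/\alpha)=\beta$, then $z_\alpha/z_\beta\to1$ as $\beta\to0$. Hence, for each $F$ with more than two support points and all sufficiently small $\beta$, the calibrated Dirichlet bound is asymptotically tighter than every such integrated band, however the band is tuned. For $F$ uniform and $\beta=10^{-7}$, its margin is about $1.66/\sqrt N$, against at least $2.04/\sqrt N$.

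## 4. An example in one variable

It is convenient to describe scenarios by gains. Let $\mathcal X=[0,1]$, fix $\gamma,\lambda,s>0$, and consider three scenarios.

| scenario | probability | gain $y(x,\delta)$ |
|---|---|---|
| hazard | $\gamma/N$ | $x$ |
| windfall | $\lambda/N$ | $1+sx$ |
| ordinary | $1-(\gamma+\lambda)/N$ | $1$ |

The cost is
$$f(x,\delta)=1-\frac{y(x,\delta)+N^{-2}(1-x)}{2+s}.$$
The variable $x$ can be read as an almost free protection against the hazard, which also yields an occasional profit.

Suppose that an ordinary scenario is sampled. If no hazard is sampled, then $x^*=0$, and the user is misled by a loss that was never observed. If a hazard is sampled, then $x^*=1$. That loss disappears, but the user can now be misled by a lucky windfall. The optimizer thus exposes the bound to two different errors.

Take $\alpha=0.05$, $\gamma=4.75$, $\lambda=0.05$, and $s=2000$. These values satisfy condition (10) below with $h=d+1=2$. As $N\to\infty$, the lower limit of the failure probability of $U_{0.05}$ is then at least
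$$e^{-\gamma}+(1-e^{-\gamma})(1-e^{-\lambda})\approx0.057.$$

## 5. Proofs

Besides the Brunn–Minkowski inequality, we use three known results.

**(F1)** (Carè, Garatti, and Campi [8, section 2, Theorem 1 and (5)].) Suppose that (1) has a unique solution for every finite sample and that $f(x,\delta)$ has an atomless law for every $x$. Then the problem is nondegenerate and $R_{d+1}\sim\mathrm{Beta}(d+1,N-d)$.

**(F2)** (Vlassis and Thomas [15]; see also [3, Theorem 6].) Let $X_1,\dots,X_n$ be independent nonnegative variables with means at most one. Let $(\Lambda_0,\dots,\Lambda_n)$ be independent of them and uniform on the probability simplex. Let $K$ be the conditional probability, given the $X_i$, that $\sum_{i=1}^n\Lambda_iX_i\le1$. Then the event $\{K\le u\}$ has probability at most $u$, for every $u\in[0,1]$.

**(F3)** (Ehrhard [9].) Let $\Phi=1-\bar\Phi$. If $\varphi$ is a convex function and $\xi$ is a standard Gaussian vector, then $t\mapsto\Phi^{-1}(\Pr\{\varphi(\xi)\le t\})$ is concave where it is finite.

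### 5.1. Proof of Theorem 1

*Reduction to nondegenerate problems.* We use a variant of the perturbation argument in [6, 8]. Attach to each scenario an independent variable $u$, uniform on $[0,1]$, and for $\rho>0$ put
$$f_\rho(x,(\delta,u))=\frac{f(x,\delta)+\rho\|x\|^2+\rho^2u}{1+\rho\max_{\mathcal X}\|x\|^2+\rho^2}.$$
This cost lies in $[0,1]$, is strictly convex, and has an atomless law at each $x$. Thus (F1) applies to it.

Fix the sample, let $M(x)=\max_if(x,\delta^{(i)})$, and let $x_\rho$ be the perturbed solution. Then
$$M(x_\rho)+\rho\|x_\rho\|^2\le M(x^*)+\rho\|x^*\|^2+\rho^2.$$
Since $M(x_\rho)\ge M(x^*)$, we obtain $\|x_\rho\|^2\le\|x^*\|^2+\rho$, and also $M(x_\rho)\to M(x^*)$ as $\rho\to0$. By compactness and uniqueness of the least-norm solution, $x_\rho\to x^*$.

The empirical costs therefore converge. So does $U_\alpha$, which is 1-Lipschitz in them for the maximum norm. The expected cost converges by bounded convergence. Failure is a strict inequality, so Fatou's lemma shows that the failure probability for $f$ is at most the lower limit of the failure probabilities for $f_\rho$.

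We may thus assume the hypotheses of (F1). The same argument shows that $P_{d,N}(\alpha)$ is unchanged when only nondegenerate problems are admitted.

*Conditioning on the largest costs.* Put $n=N-d-1$. For a set $S$ of $d+1$ indices, let $x_S$ solve (1) with these scenarios only. Let $c_S=\min_{i\in S}f(x_S,\delta^{(i)})$ and
$$\Omega_S=\{f(x_S,\delta^{(j)})<c_S\text{ for all }j\notin S\}.$$
On $\Omega_S$ we have $x^*=x_S$ and $c_{d+1}^*=c_S$, and $S$ indexes the $d+1$ largest costs. Conversely, suppose that $c_{d+1}^*>c_{d+2}^*$ and that $S$ indexes the $d+1$ largest costs. The other scenarios are inactive at $x^*$, so convexity and uniqueness give $x_S=x^*$, and $\Omega_S$ occurs. Up to a null set, the events $\Omega_S$ form a partition.

Let $\mathcal F$ be generated by the realized set $S$ and the scenarios it indexes. Given $\mathcal F$, the other $n$ scenarios are independent, with law $\mathbb P$ conditioned on $f(x^*,\delta)<c_{d+1}^*$.

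Denote their gains $1-f(x^*,\delta^{(j)})$ by $Y_1,\dots,Y_n$ and their common conditional mean by $\nu$. Put
$$Y_0=1-c_{d+1}^*,\qquad a=\frac1{1-R_{d+1}}.$$
The quantities $a$, $\nu$, and $Y_0$ are $\mathcal F$-measurable. Moreover $Y_1,\dots,Y_n,\nu>Y_0\ge0$. Since gains are nonnegative,
$$1-J^*\ge\nu/a.\tag{3}$$

By the aggregation property of the Dirichlet law, $1-T=W/A$, where
$$A=\frac1{1-D_0},\qquad W=\sum_{i=0}^n\Lambda_iY_i,$$
and $\Lambda$ is uniform on the simplex and independent of $A$. Both $1/A$ and, by (F1), $1/a$ have law $\mathrm{Beta}(N-d,d+1)$. If the bound fails, then $\Pr\{T\ge J^*\}\le\alpha$, and (3) gives
$$\Pr\{W\le\nu A/a\}\le\alpha.\tag{4}$$

*The sampling error below $c^*_{d+1}$.* Define
$$G(t)=\Pr\{W>t\}^{1/n},\qquad b=1-G(\nu).$$
Apply (F2), conditionally on $\mathcal F$, to $X_i=(Y_i-Y_0)/(\nu-Y_0)$. The resulting statistic is
$$K=\Pr\{W\le\nu\}=1-(1-b)^n.$$
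Let $B\sim\mathrm{Beta}(1,n)$ be a further auxiliary variable, independent of $A$. Then (F2) reads
$$\mathbb P^N\{b\le t\mid\mathcal F\}\le1-(1-t)^n=\Pr\{B\le t\},\qquad t\in[0,1].\tag{5}$$

*Reduction to a half-plane.* We claim that (4) implies
$$(a,b)\in\mathcal W_\alpha(A,B).\tag{6}$$
If $\nu\ge\max_iY_i$, then $W\le\nu$. In this case (4) gives $\Pr\{A\ge a\}\le\alpha$, which is (6) with $s=0$.

Suppose that $\nu<\max_iY_i$. We compare the simplex with a cone, as in Grünbaum's argument [12]. The caps $C_t=\{\Lambda:W\ge t\}$ of the $n$-dimensional simplex satisfy
$$(1-\theta)C_t+\theta C_{t'}\subseteq C_{(1-\theta)t+\theta t'},\qquad\theta\in[0,1].$$
By the Brunn–Minkowski inequality, $G$ is concave on $(-\infty,\max_iY_i]$. Let $-\kappa$ be a supergradient at $\nu$. We have $\kappa>0$, because $G(Y_0)=1>G(\nu)$. For all real $t$,
$$\Pr\{W>t\}\le\min\bigl\{1,\,(1-b-\kappa(t-\nu))_+^n\bigr\}=\Pr\Bigl\{\nu+\frac{B-b}{\kappa}>t\Bigr\}.$$
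Thus $W$ is stochastically smaller than $\nu+(B-b)/\kappa$. Both variables are independent of $A$, so (4) yields
$$\alpha\ge\Pr\Bigl\{\nu+\frac{B-b}\kappa\le\frac{\nu A}{a}\Bigr\}=\Pr\{A-sB\ge a-sb\},\qquad s=\frac a{\kappa\nu}.$$
This proves (6).

For fixed $a$, the set of $b$ satisfying (6) is closed downward. By (5), replacing $b$ with an independent copy of $B$ can only increase the probability of (6). Since $a$ has the law of $A$,
$$\mathbb P^N\{J^*>U_\alpha\}\le w_\alpha(A,B)=\Psi_{d,N}(\alpha).$$

*Removing $d$ and $N$.* A $\mathrm{Beta}(N-d,d+1)$ variable is a product of independent $\mathrm{Beta}(j,1)$ variables, $j=N-d,\dots,N$. Hence $A$ has the law of
$$\exp\Bigl(\sum_{j=N-d}^N\frac{\xi_j^2+\tilde\xi_j^{\,2}}{2j}\Bigr),$$
which is a convex function of independent standard normal variables $\xi_j,\tilde\xi_j$. By (F3), the smooth increasing map $t\mapsto\Phi^{-1}(\Pr\{A\le t\})$ is concave on $(1,\infty)$. Its inverse $\tau$ is convex with $\tau'>0$, and we may write $A=\tau(Z)$. Likewise $B=\omega(E)$, where $\omega(t)=1-e^{-t/n}$ is concave and increasing.

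For all $z\in\mathbb R$ and $\lambda,s\ge0$, the tangent inequalities give
$$\tau(Z)-\tau(z)-s\bigl(\omega(E)-\omega(\lambda)\bigr)\ \ge\ \tau'(z)(Z-z)-s\,\omega'(\lambda)(E-\lambda).$$
With $\tilde s=s\,\omega'(\lambda)/\tau'(z)$, it follows that
$$\Pr\{A-sB\ge\tau(z)-s\,\omega(\lambda)\}\ge\Pr\{Z-\tilde sE\ge z-\tilde s\lambda\}.$$
So $(\tau(z),\omega(\lambda))\in\mathcal W_\alpha(A,B)$ implies $(z,\lambda)\in\mathcal W_\alpha(Z,E)$. Therefore $\Psi_{d,N}(\alpha)\le\Psi(\alpha)$. ∎

### 5.2. Proof of Theorem 2

The upper bound is Theorem 1, and the assertion about nondegenerate problems was established in section 5.1. It remains to construct finite, piecewise affine problems whose failure probability approaches $\Psi(\alpha)$.

*A criterion for failure.* Let $(D_0,D_h,\dots,D_N)$ be Dirichlet with parameters $(h,1,\dots,1)$. For $p\ge0$, let $Q_{h,N}(p)$ be the upper $\alpha$-quantile of $N(D_0-pD_N)$.

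LEMMA 1. *Let $f(x,\delta)=1-(y(x,\delta)+\psi(x))/C$, with $C>0$ and $\psi\ge0$. Suppose that at $x^*$ all sampled values of $y$ are at least $1$, the largest is at least $1+p$, and $\int y(x^*,\delta)\,\mathbb P\{\mathrm d\delta\}=1-\zeta/N$. If*
$$\zeta-N\psi(x^*)>Q_{h,N}(p),$$
*then $J^*>U_\alpha^{(h)}$.*

*Proof.* The Dirichlet average $T$ that defines $U^{(h)}_\alpha$ satisfies $C(1-T)\ge1-D_0+pD_N$. Hence
$$C(1-U_\alpha^{(h)})\ge1-Q_{h,N}(p)/N>1-\zeta/N+\psi(x^*)=C(1-J^*).\qquad∎$$

As $N\to\infty$, $(ND_0,ND_N)$ converges in law to an independent pair $(\Gamma_h,E)$. Thus $Q_{h,N}(p)\to Q_h(p)$, the upper $\alpha$-quantile of $\Gamma_h-pE$. By the central limit theorem, for fixed $s\ge0$,
$$Q_{r+2}(s\sqrt r)=r+\sqrt r\,\bigl(q_\alpha(s)+o(1)\bigr),\qquad r\to\infty.\tag{7}$$

*A finite approximation of the wet part.* Put
$$\pi(z)=\Pr\{(z,E)\in\mathcal W_\alpha(Z,E)\}.$$
This function is nondecreasing, and $\Psi(\alpha)=\mathbb E\,\pi(Z)$.

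Fix $\eta>0$. Approximating $\pi$ from below by a step function, we find $z_1<\dots<z_M<z_{M+1}=\infty$ and finite numbers $\lambda_i>0$, $s_i\ge0$ such that
$$\sum_{i=1}^M\Pr\{z_i\le Z<z_{i+1}\}\,(1-e^{-\lambda_i})>\Psi(\alpha)-\eta\tag{8}$$
and $z_i-s_i\lambda_i\ge q_\alpha(s_i)$. A small shift of all the $z_i$ to the right preserves (8) and gives
$$z_i-s_i\lambda_i>q_\alpha(s_i),\qquad i=1,\dots,M.\tag{9}$$

*The problem.* Take integers $r\ge1$ and $L\ge2$, and let $d=r+1$. Put
$$\mathcal A=\{0\}\cup\{L^{-l}:l=1,\dots,L^2\},\qquad
\mathcal X=\operatorname{conv}\{(\xi,\|\xi\|^2):\xi\in\mathcal A^r\}.$$
Every generating point is a vertex of $\mathcal X$. Every $x=(\xi,t)\in\mathcal X$ satisfies $\xi\ge0$ and $\|\xi\|^2\le t\le r$. Define
$$g(\xi)=\frac1L\sum_{j=1}^r\sum_{l=1}^{L^2}(1-L^l\xi_j)_+.$$
A vertex has *class* $i$ if $z_i\le(g(\xi)-r)/\sqrt r<z_{i+1}$. Some vertices may have no class.

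Let $\chi_i$ be the concave envelope on $\mathcal X$ of the values $1$ at the vertices of class $i$ and $0$ at the other vertices. It is continuous, piecewise affine, and $[0,1]$-valued. Since vertices are extreme points, it takes the prescribed value at each of them.

For large $N$, define the scenarios as follows.

- Hazard $(j,l)$, for $j\le r$ and $l\le L^2$, has probability $1/(LN)$ and gain $y=\min\{1,L^l\xi_j\}$.
- Windfall $i$, for $i\le M$, has probability $\lambda_i/N$ and gain $y=1+s_i\sqrt r\,\chi_i(x)$.
- The ordinary scenario has the remaining probability and gain $y=1$.

Set $\psi(x)=(r-t)/N^2$, $C=2+\sqrt r\max_is_i$, and $f=1-(y+\psi)/C$. When $N^2>2r$, these costs are convex, piecewise affine, and $[0,1]$-valued.

*The solution.* Assume that the ordinary scenario is sampled, which happens with probability tending to one. Let $l_j$ be the smallest $l$ for which hazard $(j,l)$ is sampled, and put $\xi_j^*=L^{-l_j}$. If there is no such $l$, put $l_j=L^2+1$ and $\xi_j^*=0$.

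At $x=(\xi,t)$ the smallest sampled gain is
$$\theta=\min\Bigl\{1,\ \min_{j:\,\xi_j^*>0}\xi_j/\xi_j^*\Bigr\}.$$
We have $\xi\ge\theta\xi^*$, and so $t\ge\theta^2\|\xi^*\|^2$. Problem (1) maximizes $\theta+\psi(x)$, and
$$\theta+\psi(x)\le\theta+\frac{r-\theta^2\|\xi^*\|^2}{N^2}.$$
The right-hand side is strictly increasing in $\theta\in[0,1]$. Its maximum is attained by the left-hand side exactly when $\theta=1$ and $t=\|\xi^*\|^2$, which forces $\xi=\xi^*$. Hence $x^*$ is the vertex $(\xi^*,\|\xi^*\|^2)$.

*The failure probability.* Let $H_i$ be the event that the ordinary scenario is sampled, $x^*$ has class $i$, and windfall $i$ is sampled. These events are disjoint. On $H_i$, the gains satisfy the hypotheses of Lemma 1 with
$$h=r+2,\qquad p=s_i\sqrt r,\qquad \zeta=g(\xi^*)-\lambda_is_i\sqrt r\ \ge\ r+\sqrt r\,(z_i-s_i\lambda_i).$$
Also $N\psi(x^*)\le r/N$. By (7) and (9), if $r$ is large and then $N$ is large, the bound fails on every $H_i$.

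Let $N\to\infty$ with $r$ and $L$ fixed. The counts of the hazards and windfalls converge to independent Poisson variables with means $1/L$ and $\lambda_i$. In this limit the $l_j$ are independent, and $l_j-1\ge k$ has probability $e^{-k/L}$ for $k=0,\dots,L^2$. Moreover,
$$\Bigl(1-\frac1L\Bigr)\sum_{j=1}^r\frac{l_j-1}L\ \le\ g(\xi^*)\ \le\ \sum_{j=1}^r\frac{l_j-1}L.$$
Letting $L\to\infty$ next, $g(\xi^*)$ converges in law to $\Gamma_r$, independently of the windfalls. Thus, for all large $r$,
$$\liminf_{N\to\infty}P_{r+1,N}(\alpha)\ge\sum_{i=1}^M\Pr\Bigl\{z_i\le\frac{\Gamma_r-r}{\sqrt r}<z_{i+1}\Bigr\}(1-e^{-\lambda_i}).$$
As $r\to\infty$, the right-hand side tends to the sum in (8). Since $\eta$ is arbitrary, the theorem follows. ∎

### 5.3. Proof of Theorem 3

Consider the problem of section 4, with parameters such that
$$\gamma>\gamma_h,\qquad 1-e^{-\lambda}(1+1/s)^{-h}<\alpha.\tag{10}$$
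The first condition says that $\gamma>Q_h(0)$. The left-hand side of the second equals $\Pr\{\Gamma_h-sE\ge-s\lambda\}$, so that condition gives $-s\lambda>Q_h(s)$.

If the sample contains an ordinary scenario and no hazard, then $x^*=0$. Lemma 1, with $p=0$ and $\zeta=\gamma$, shows that the bound fails for large $N$.

If the sample contains a hazard and a windfall, then $x^*=1$. Lemma 1, with $p=s$ and $\zeta=-s\lambda$, gives the same conclusion.

These two events are disjoint, and their total probability tends to
$$e^{-\gamma}+(1-e^{-\gamma})(1-e^{-\lambda}).$$
Choose $\gamma$ slightly above $\gamma_h$, choose $\lambda$ with $1-e^{-\lambda}$ slightly below $\alpha$, and then take $s$ large enough for (10). This proves the first assertion. For the second, take $h=d+1$ and $\mathcal X=[0,1]\times\{0\}^{d-1}$. ∎

### 5.4. Proof of Theorem 4

Write $u=\bar\Phi(z)$, so that $\Psi(\alpha)=\int_0^1\pi(z)\,\mathrm du$ with $\pi$ as in section 5.2. For $\lambda>0$, the point $(z,\lambda)$ is in $\mathcal W_\alpha(Z,E)$ exactly when
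$$H(z,\lambda,s):=\int_0^\infty\bar\Phi\bigl(z+s(t-\lambda)\bigr)e^{-t}\,\mathrm dt\le\alpha$$
for some $s\ge0$.

*Upper bound.* Restricting the integral to $t\le\lambda$ gives $H\ge u(1-e^{-\lambda})$. Hence every point $(z,\lambda)$ of the wet part satisfies
$$1-e^{-\lambda}\le\alpha/u.\tag{11}$$
It follows that $\pi(z)\le\min\{1,\alpha/u\}$, and integration gives $\Psi(\alpha)\le\alpha\ln(e/\alpha)$. This is the value in Fisher's rule for combining two independent p-values [10].

*Lower bound.* Since $\bar\Phi$ is log-concave, $\bar\Phi(z+x)\le ue^{-\mu x}$ for all $x$, where $\mu=\Phi'(z)/u$. Take $\lambda=\alpha/(eu)$ and $s=1/(\mu\lambda)$. Then
$$H\le u\int_0^\infty e^{-(t-\lambda)/\lambda}\,\mathrm dt=eu\lambda=\alpha.$$
Therefore
$$\pi(z)\ge1-e^{-\lambda}\ge\frac{\lambda}{1+\lambda}=\frac{\alpha}{eu+\alpha}.$$
Integration gives $\Psi(\alpha)\ge(\alpha/e)\ln(1+e/\alpha)\ge(\alpha/e)\ln(e/\alpha)$.

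*The asymptotic constant.* We first show that
$$\liminf_{z\to\infty,\ \lambda\to0}\ \inf_{s\ge0}\frac{H(z,\lambda,s)}{u\lambda}\ge e.\tag{12}$$
With $\theta=sz\lambda$, a change of variable gives
$$\frac H{u\lambda}=\int_0^\infty\frac{\bar\Phi(z+\theta(t-1)/z)}{\bar\Phi(z)}\,e^{-\lambda t}\,\mathrm dt.$$
Along any sequence with $z\to\infty$ and $\lambda\to0$, pass to a subsequence on which $\theta\to\theta_0\in[0,\infty]$. Recall that $\bar\Phi(z+x/z)/\bar\Phi(z)\to e^{-x}$, locally uniformly in $x$.

If $0<\theta_0<\infty$, Fatou's lemma bounds the lower limit of the integral from below by $e^{\theta_0}/\theta_0\ge e$. If $\theta_0=0$, the integrand tends to $1$ on $(0,\infty)$. If $\theta_0=\infty$, it tends to infinity on $(0,1)$, by monotonicity of $\bar\Phi$. In both of these cases the integral diverges. This proves (12).

Fix $\eta\in(0,1)$. By (12), there are $u_0\in(0,1)$ and $\lambda_0>0$ such that $H\ge(e-\eta)u\lambda$ whenever $u\le u_0$, $\lambda\le\lambda_0$, and $s\ge0$. Put $\pi_0=1-e^{-\lambda_0}$.

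For $\alpha/\pi_0\le u\le u_0$, (11) shows that every point $(z,\lambda)$ of the wet part has $\lambda\le\lambda_0$. Such a point then has $\lambda\le\alpha/((e-\eta)u)$, so $\pi(z)\le\alpha/((e-\eta)u)$. The remaining values of $u$ contribute at most $\alpha/\pi_0+\alpha\ln(1/u_0)$ to $\Psi(\alpha)$. Hence
$$\Psi(\alpha)\le\frac{\alpha\ln(1/\alpha)}{e-\eta}+O(\alpha),\qquad\alpha\to0.$$
Together with the lower bound, this completes the proof. ∎

### 5.5. Proofs of Propositions 1 and 2

Let $a_1,\dots,a_{N+1}$ be the list in Proposition 1. With independent unit exponentials $E_i$ and $\Sigma=\sum_iE_i$, we can write
$$T-m=\frac1\Sigma\sum_iE_i(a_i-m),\tag{13}$$
and $T$ is independent of $\Sigma$.

*Proposition 1.* For $0<\theta<1$, Jensen's inequality in $\Sigma$ gives
$$\mathbb E\,e^{\theta(N+1)(T-m)}\le\mathbb E\,e^{\theta\Sigma(T-m)}=\prod_i\frac1{1-\theta(a_i-m)}\le\exp\Bigl(\frac{(N+1)v\,\theta^2}{2(1-\theta)}\Bigr).$$
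The last step uses $\sum_i(a_i-m)=0$ and the inequality $-\ln(1-x)-x\le x^2/(2(1-\theta))$, valid for $x\le\theta$. The standard sub-gamma tail bound [4, section 2.4] now yields
$$\Pr\bigl\{(N+1)(T-m)>\sqrt{2(N+1)v\ell}+\ell\bigr\}\le e^{-\ell}.$$
Take $\ell=\ln(1/\alpha)$. ∎

*Proposition 2.* We have $m-\bar c=O(1/N)$ and $v\to\sigma^2$. Lyapunov's central limit theorem, applied to (13), shows that $\sqrt N(T-\bar c)$ converges in law to $\sigma Z$. This gives the first limit.

Next,
$$I_\beta-\bar c=\int_0^1\bigl(\epsilon_{k(c)}-k(c)/N\bigr)\,\mathrm dc.$$
The integrand is nonnegative. Indeed, a $\mathrm{Beta}(j+1,N-j)$ variable exceeds $j/N$ with probability $\Pr\{\mathrm{Bin}(N,j/N)\le j\}\ge1/2>\beta$. At each continuity point of $F$ with $0<F(c)<1$, asymptotic normality of uniform order statistics gives
$$\sqrt N\bigl(\epsilon_{k(c)}-k(c)/N\bigr)\to z_\beta\sqrt{F(c)(1-F(c))}.$$
Fatou's lemma gives the second assertion.

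Finally, for $Y\sim F$,
$$\sigma^2=\int_0^1\!\!\int_0^1\operatorname{Cov}\bigl(\mathbb 1\{Y>c\},\mathbb 1\{Y>c'\}\bigr)\,\mathrm dc\,\mathrm dc'\le\Bigl(\int_0^1\sqrt{F(c)(1-F(c))}\,\mathrm dc\Bigr)^2$$
by the Cauchy–Schwarz inequality. The pointwise inequality is strict when $0<F(c)<F(c')<1$. Such pairs have positive measure unless $F$ is supported on two points. ∎

## 6. Summary and conclusions

The Dirichlet law of the risks carries over from order statistics to convex min-max optimization, but the nominal level of the associated bound on the mean does not. For costs in $[0,1]$ on a compact convex domain, the worst failure probability over all dimensions and sample sizes is the probability $\Psi(\alpha)$ of a Gaussian–exponential wet part. It exceeds $\alpha$ by a factor asymptotic to $e^{-1}\ln(1/\alpha)$. Lowering the nominal level accordingly gives a variance-adaptive certificate for the expected cost from the design sample alone.

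The optimality proved here concerns the calibration of $U_\alpha$ by a function of $\alpha$ only. We do not claim that $U_\alpha$ is best among all possible certificates. For fixed $d$ and $N$, Theorem 1 gives the upper bound $\Psi_{d,N}(\alpha)$, and the exact value of $P_{d,N}(\alpha)$ remains open.
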